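\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Sharp and dimension-free concentration of graphlet random features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph can be embedded by averaging $m$ random features over $s$ sampled subgraphs of size $k$. Ghanem, Keriven and Tremblay proved that, for one fixed pair of graphs, the squared distance between the embeddings is within $O(m^{-1/2}+s^{-1/2})$ of a squared Maximum Mean Discrepancy. Known bounds that let one draw of the features serve \emph{all} graphs multiply $m$ by the input dimension, which is of order $k^2$. We show that this factor disappears when the nodes of each subgraph are listed in random order. The result covers Gaussian features of any bandwidth and optical features with any bounded monotone camera response. We also improve the sampling term. For uniform sampling and Gaussian features at their natural scale, the error is of order $m^{-1/2}+(ks)^{-1/2}+s^{-1}$, and we prove a matching lower bound for all $k$, $m$ and $s$.
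\end{abstract}

\section{Introduction}
\label{sec:intro}
Many graph classifiers describe a graph through its small subgraphs. The graphlet kernel \cite{graphlet} uses the frequencies of all subgraphs with $k$ nodes, which are expensive to tabulate. Ghanem, Keriven and Tremblay \cite{GKT} proposed instead to sample $s$ subgraphs and to average $m$ kernel random features \cite{RR07} over them, possibly on an Optical Processing Unit (OPU) \cite{saade}. Their theorem states that the distance between the embeddings of two fixed graphs concentrates around a Maximum Mean Discrepancy (MMD) \cite{gretton}.

In practice the features are drawn once and then used for every graph. In an OPU they are even frozen in the hardware. One therefore wants a guarantee that holds for all graphs simultaneously.

Such guarantees usually come from a uniform approximation of the kernel \cite{RR07,SS15,SriSzabo}, and require a number of features proportional to the input dimension, here $\binom k2$. Dutta and Dutta \cite{Dutta} recently replaced this dimension by an entropy of the input set, but the set of graphlets has entropy of order $k^2$ as well. For features averaged over a group, the known bounds grow with the logarithm of the number of points \cite{Mroueh} or with the dimension \cite{Raj}. For random homomorphism counts, Welke et al.\ \cite{Welke} use a number of features quadratic in the number of nodes. Closest in spirit to our work, Mei, Misiakiewicz and Montanari \cite{Mei} showed that group averaging saves a power of the dimension in random feature regression. Their result is asymptotic and concerns an error averaged over the data.

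In this paper we ask whether one draw of the features can serve all graphs at the price of a single pair. We show that it can, and that the sampling error is also smaller than the bound of \cite{GKT} (Theorem~\ref{thm:main} and Table~\ref{tab:rates}). We then show that the new rate is optimal (Theorem~\ref{thm:lower}), and that neither of our two hypotheses can be dropped (Proposition~\ref{prop:nec}).

\section{Background}
\label{sec:background}
Throughout, $k\geq4$, $d=\binom k2$, and all graphs have at least $k$ nodes. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Exchangeable graphlets}
A \emph{graphlet} $F$ is a graph on $\{1,\dots,k\}$. We write $\av_F\in\{0,1\}^d$ for its vector of edge indicators and $e(F)$ for its number of edges. A permutation $\pi$ of the nodes acts on graphlets, and on $\R^d$ by permuting coordinates. A distribution on graphlets is \emph{exchangeable} if it is invariant under this action, that is, if isomorphic graphlets are equally likely.

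A sampler associates a distribution $S_k(\G)$ on graphlets to each graph $\G$. The \emph{uniform sampler} returns the subgraph induced by a uniformly random ordered $k$-tuple of distinct nodes, and is exchangeable. Any other sampler, such as a random walk, becomes exchangeable if the $k$ sampled nodes are shuffled.

\subsection{Graphlet sampling and averaging}
Let $\xi_\w(F)$ be a real random feature, and let $\w_1,\dots,\w_m$ be independent copies of $\w$. Set $\varphi(F)=m^{-1/2}(\xi_{\w_j}(F))_{j=1}^m$. For a distribution $P$ on graphlets, define
\[
\phi_P(\w)=\E_{F\sim P}\,\xi_\w(F),\qquad \f_P=\E_{F\sim P}\,\varphi(F),\qquad
\MMD^2(P,Q)=\E_\w\big(\phi_P(\w)-\phi_Q(\w)\big)^2 .
\]
The algorithm GSA-$\varphi$ of \cite{GKT} embeds $\G$ as $\hat\f_\G=s^{-1}\sum_{i=1}^s\varphi(F_i)$, with $F_1,\dots,F_s$ drawn independently from $S_k(\G)$. Suppose that $|\xi_\w|\le1$, fix $\G,\G'$, and let $D=\MMD(S_k(\G),S_k(\G'))$. Theorem~1 of \cite{GKT} states that, with probability at least $1-\delta$,
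\begin{equation}\label{eq:old}
\Big|\|\hat\f_\G-\hat\f_{\G'}\|_2^2-D^2\Big|\le 4\sqrt{\frac{\log(6/\delta)}{m}}+\frac{8\big(1+\sqrt{2\log(3/\delta)}\big)}{\sqrt s}.
\end{equation}
A union bound over the $4^d$ values of the kernel makes the first term uniform over graphs, but turns it into $k/\sqrt m$.

\section{Uniform concentration with projection features}
\subsection{Proposed setting}
We call $\xi$ a \emph{projection feature} if
\begin{equation}\label{eq:proj}
\xi_\w(F)=\psi(\W\av_F,b),\qquad \w=(\W,b).
\end{equation}
Here $\W\in\R^{q\times d}$ has independent standard Gaussian entries, $b$ is any random variable independent of $\W$, and $\psi$ is any measurable function with values in $[-1,1]$. We denote by $\lambda\in[0,\infty]$ a common Lipschitz constant of the functions $\psi(\cdot,b)$. It is allowed to be infinite.

The uniform error depends on $\psi$ through a single number, which measures how much the feature oscillates as the edge density grows. Let $\g=\W\mathbf 1/\sqrt d$ and $\rho_p=\sqrt{p(1-p)}$. With $Z$ an independent standard Gaussian vector of $\R^q$, set
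\begin{equation}\label{eq:profile}
h_p(\w)=\E_Z\,\psi\big(\sqrt d\,(p\,\g+\rho_pZ),b\big),\qquad
\V=\sum_{e=0}^{d-1}\E\big|h_{(e+1)/d}-h_{e/d}\big| .
\end{equation}
If $e(F)=pd$, then $\av_F-p\mathbf 1$ is orthogonal to $\mathbf 1$ and has squared norm $d\rho_p^2$, so that $h_p=\E[\xi_\w(F)\mid \g,b]$. We will see that $\V\le8$ for Gaussian maps and for optical maps with a bounded monotone response.

\subsection{Concentration of GSA-$\varphi$ over all graphs}

\begin{theorem}\label{thm:main}
Let $\xi$ be a projection feature, $\delta\in(0,1)$ and $\ell=\log\big((2+\V)/\delta\big)$. With probability at least $1-\delta$ over $\w_1,\dots,\w_m$, both of the following hold.

\emph{(i)} For all exchangeable distributions $P,Q$,
\begin{align}
\Big|\|\f_P-\f_Q\|_2^2-\MMD^2(P,Q)\Big|&\le C\sqrt{\ell/m},\label{eq:sq}\\
\Big|\|\f_P-\f_Q\|_2-\MMD(P,Q)\Big|&\le C\log^2(2m)\sqrt{\ell/m}.\label{eq:unsq}
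\end{align}

\emph{(ii)} For every exchangeable sampler, all graphs $\G,\G'$, all $s\ge1$ and all $\delta'\in(0,1)$, with probability at least $1-\delta'$ over the sampled graphlets,
\begin{equation}\label{eq:new}
\Big|\|\hat\f_\G-\hat\f_{\G'}\|_2^2-D^2\Big|\le C\left(\sqrt{\frac\ell m}+D\sqrt{\frac{\tau L}{s}}+\frac Ls\right),
\end{equation}
where $D=\MMD(S_k(\G),S_k(\G'))\le2$, $L=\log(2/\delta')$ and $\tau=1$. For the uniform sampler one may also take
\begin{equation}\label{eq:tau}
\tau=\frac{1+q\min\{\lambda^2d,\ 1/\theta_*\}}{k},
\end{equation}
where $\theta_*=\min\{\theta(1-\theta),\theta'(1-\theta')\}$ and $\theta,\theta'$ are the edge densities of $\G,\G'$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For bounded $\V$ and $q$, this improves on \eqref{eq:old} in three ways.
First, the graphs may be chosen after the features, and the required $m$ depends neither on $k$ nor on the number or size of the graphs.
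Second, by \eqref{eq:unsq}, all pairs at MMD distance at least $\gamma\le1$ keep their mean embeddings $\gamma/2$ apart once $m$ is of order $\gamma^{-2}\log^4(2/\gamma)$. The bound \eqref{eq:old} asks for $\gamma^{-4}$ features for a single pair.
Third, $\tau=O(1/k)$ if $\lambda=O(1/k)$, and also for arbitrary $\psi$ if the edge densities stay away from $0$ and $1$. In the leading sampling term, each graphlet then counts as $k$ samples. The form $D\sqrt{L/s}+L/s$ is a routine consequence of Bernstein's inequality, and the new part of the sampling term is the factor \eqref{eq:tau}.

The proof splits $\R^d$ into three invariant subspaces, of dimensions $1$, $k-1$ and $k(k-3)/2$. Through them the feature sees successively the number of edges, the degree sequence and the whole graphlet. By the Brascamp--Lieb inequality, an average over relabelings concentrates on each subspace like an average of as many independent terms as that subspace has dimensions. This pays for the $e^{O(k)}$ sorted degree sequences and for the $e^{O(k^2)}$ graphlets.

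Inequalities of this type are a known source of concentration; see \cite{readk} for a discrete analogue and \cite{Yang} for a variance bound in sketching. To obtain \eqref{eq:unsq} we adapt the chaining argument of Rudelson and Vershynin \cite{RV}.

\subsection{Considered choices of $\psi$}
\label{sec:choices}
\textbf{Gaussian maps:} take $q=1$ and $\xi_\w(F)=\cos(\sigma\W\av_F+\beta)$, with a uniform phase $\beta$. Up to a factor $\sqrt2$, this is the map $\varphi_{Gs}$ of \cite{GKT}; using the flattened adjacency matrix only doubles $\sigma^2$. The kernel is $\frac12\exp(-\sigma^2\|\av_F-\av_{F'}\|_2^2/2)$, and $\lambda=\sigma$. The set of graphlets has diameter $\sqrt d$, so we call $\sigma=d^{-1/2}$ the \emph{natural scale}. At this scale $\tau\le2/k$. Including a random $\sigma$ in $b$ covers all Gaussian scale mixtures, such as the Mat\'ern kernels.

\noindent\textbf{Optical maps with a camera response:} take $q=2$, identify $\R^2$ with $\mathbb C$, and let $\xi_\w(F)=R(|\sigma\W\av_F+b|^2)$ with $R:[0,\infty)\to[-1,1]$ monotone. The response $R$ may include saturation, quantization or thresholding.

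\begin{proposition}\label{prop:V}
For any fixed or random $\sigma$, Gaussian maps have $\V\le4$ and optical maps with a camera response have $\V\le8$. Every projection feature has $\V\le\min\{2d,\ C\sqrt q\log k\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:maps}.
\end{proof}
Thus even an arbitrary nonlinearity with bounded $q$ costs only a factor $\log\log k$ in $m$, in place of $k^2$.

\noindent\textbf{Ideal optical maps:} the map $\varphi_{OPU}$ of \cite{GKT} corresponds to $R(t)=t$. It is unbounded, so neither \eqref{eq:old} nor Theorem~\ref{thm:main} applies to it. Its mean embedding can however be treated directly.

\begin{proposition}\label{prop:opu}
Let $\xi_\w(F)=|\sigma\W\av_F+b|^2$, with $\sigma$ fixed and $b$ Gaussian or constant. With probability at least $1-\delta$, for all exchangeable $P,Q$,
\[
\Big|\|\f_P-\f_Q\|_2^2-\MMD^2(P,Q)\Big|\le C\left(\sqrt{\frac{\log(2/\delta)}m}+\frac{\log^2(2/\delta)}m\right)\MMD^2(P,Q).
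\]
Under uniform sampling, this MMD vanishes between any two regular graphs with the same size and degree.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:maps}.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & One draw of the features serves & Error on $\MMD^2$\\ \hline\hline
Theorem 1 of \cite{GKT} & one pair of graphs & $m^{-1/2}+s^{-1/2}$\\
Uniform kernel approximation & all graphs & $k\,m^{-1/2}+s^{-1/2}$\\
Theorem~\ref{thm:main} & all graphs & $m^{-1/2}+(ks)^{-1/2}+s^{-1}$\\ \hline
Theorem~\ref{thm:lower} (lower bound) & one pair of graphs & $m^{-1/2}+(ks)^{-1/2}+s^{-1}$\\ \hline
\end{tabular}
\caption{Rates for GSA-$\varphi$ with uniform sampling and Gaussian maps at the natural scale.}
\label{tab:rates}
\end{table}

\section{Lower bounds}
\label{sec:lower}
\subsection{Varying $m$, $k$ and $s$}
None of the three terms of \eqref{eq:new} can be improved in general, even for a pair of graphs fixed in advance.

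\begin{theorem}\label{thm:lower}
Consider the uniform sampler and the Gaussian map with $\sigma=d^{-1/2}$, and let $\epsilon_{k,m,s}=m^{-1/2}+(ks)^{-1/2}+s^{-1}$. For all $k\ge4$ and $m,s\ge1$,
\[
c\,\epsilon_{k,m,s}\le\sup_{\G,\G'}\Big(\E\big(\|\hat\f_\G-\hat\f_{\G'}\|_2^2-D^2\big)^2\Big)^{1/2}\le C\,\epsilon_{k,m,s}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Choice of sampler and feature map}
The bound \eqref{eq:old} allows any sampler and any bounded feature. In that generality, a dimension-free uniform bound is false. Say that a draw of the features is \emph{accurate} on a family of distributions if the left-hand side of \eqref{eq:sq} is at most $1/20$ for all $P,Q$ in the family.

\begin{proposition}\label{prop:nec}
\emph{(a)} For the Gaussian map with $\sigma=d^{-1/2}$, accuracy on all distributions, exchangeable or not, requires $m\ge ck^2$.

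\emph{(b)} There is a random feature with $|\xi_\w|\le1$ for which accuracy on all graphs, under uniform sampling, requires $m\ge ck^2$.

\emph{(c)} For each $2\le n\le d$, there is a projection feature with $\V\le2n$ for which accuracy on all graphs, under uniform sampling, requires $m\ge c\log n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}
For Gaussian and optical maps, shuffling the sampled nodes makes one draw of the features valid for all graphs, with no dependence on the graphlet size. For Gaussian maps at the natural scale and uniform sampling, we determined the error of GSA-$\varphi$ up to absolute constants.

Several points remain open. We have not computed the constants, and we do not claim that the factor $\log^2(2m)$ in \eqref{eq:unsq} is optimal. The gain \eqref{eq:tau} is proved for uniform sampling only, and the map of \cite{GKT} based on sorted eigenvalues is not covered. Finally, the averaging behind our bounds also limits these kernels. By \eqref{eq:decomp} and \eqref{eq:subg} below, two exchangeable distributions with the same law of $e(F)$ have $\MMD^2\le16/k$ for every projection feature. Relative error bounds for such pairs would be a natural next step.

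\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For a function $u$ of $\w$, write $\|u\|^2=\E u(\w)^2$ and $\|u\|_m^2=m^{-1}\sum_ju(\w_j)^2$. Let $\Phi=\{\phi_P:P\text{ exchangeable}\}$ and $\D=\Phi-\Phi$. If $u=\phi_P-\phi_Q$, then $|u|\le2$, $\|u\|=\MMD(P,Q)$ and $\|u\|_m=\|\f_P-\f_Q\|_2$. The class $\Phi$ is the convex hull of the functions
\[
\phi_H(\w)=\frac1{k!}\sum_\pi\xi_\w(\pi H),\qquad H\text{ a graphlet}.
\]
We use symmetrization, contraction, Dudley's entropy integral, and the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker in their standard forms \cite{LT,BLM}. The proof has seven steps. Steps 3, 4 and 5 each discard an event of probability at most $\delta/3$.

\medskip\noindent\textbf{Step 1: three invariant subspaces.}
We use the classical orthogonal decomposition $\R^d=V_0\oplus V_1\oplus V_2$, where $V_0=\R\mathbf 1$ and $V_0\oplus V_1$ is spanned by the indicator vectors of the $k$ full stars. These spaces are invariant, and $V_1,V_2$ have dimensions $d_1=k-1$ and $d_2=k(k-3)/2$. Let $\Pi_r$ be the orthogonal projection on $V_r$.

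If a matrix commutes with all $\pi$, its entries depend only on whether the two indexing pairs of nodes are equal, adjacent or disjoint. Such matrices form a space of dimension three, which is therefore spanned by $\Pi_0,\Pi_1,\Pi_2$. Comparing ranges and traces gives, for every unit vector $\x\in V_r$,
\begin{equation}\label{eq:frame}
\frac{d_r}{k!}\sum_\pi(\pi\x)(\pi\x)^T=\Pi_r\qquad(r=1,2).
\end{equation}

The variables $b,\W\Pi_0,\W\Pi_1,\W\Pi_2$ are independent. Let $\mathcal A_r$ be the $\sigma$-field generated by $b,\W\Pi_0,\dots,\W\Pi_r$, and let $\Delta^r_H=\E[\phi_H\mid\mathcal A_r]-\E[\phi_H\mid\mathcal A_{r-1}]$. Then
\begin{equation}\label{eq:decomp}
\phi_H=h_{e(H)/d}+\Delta_H^1+\Delta_H^2 .
\end{equation}

We claim that, as $H$ varies, there are at most $8^{d_r}$ distinct functions $\Delta_H^r$. For $r=2$ this holds because $d\le3d_2$. For $r=1$, note that $\E[\xi_\w(H)\mid\mathcal A_1]$ depends on $H$ only through $(\Pi_0+\Pi_1)\av_H$ and $\|\Pi_2\av_H\|_2$. The degrees of $H$ are the inner products of $\av_H$ with the stars, so they determine the first quantity. They also determine $\|\av_H\|_2^2=e(H)$, and hence the second. After averaging over $\pi$, the function $\Delta^1_H$ depends only on the multiset of degrees. There are at most $\binom{2k-1}{k}\le4^{k-1}$ such multisets.

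\medskip\noindent\textbf{Step 2: relabeling acts like independent averaging.}
We use the geometric Brascamp--Lieb inequality of Ball and Barthe in Gaussian form. Let $X$ be a standard Gaussian vector of a Euclidean space $E$. Let $B_i:E\to\R^q$ be linear maps and $c_i>0$, with $B_iB_i^T=I_q$ and $\sum_ic_iB_i^TB_i=I_E$. Then, for nonnegative measurable functions $U_i$,
\begin{equation}\label{eq:BL}
\E\prod_iU_i(B_iX)^{c_i}\le\prod_i\big(\E\, U_i(B_iX)\big)^{c_i}.
\end{equation}
This is \cite[Proposition 2.8]{BCCT} applied to the products of the $U_i$ with the Gaussian density.

Fix $H$ and $r\in\{1,2\}$. If $\Pi_r\av_H=0$, then $\Delta_H^r=0$. Otherwise let $\x=\Pi_r\av_H/\|\Pi_r\av_H\|_2$. Let $E$ be the space of $q\times d$ matrices with rows in $V_r$, and take $X=\W\Pi_r$, $B_\pi X=X\pi\x$ and $c_\pi=d_r/k!$. The hypotheses of \eqref{eq:BL} hold by \eqref{eq:frame}. Conditionally on $\mathcal A_{r-1}$,
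\[
\E[\xi_\w(\pi H)\mid\mathcal A_r]-\E[\xi_\w(\pi H)\mid\mathcal A_{r-1}]=\zeta_\pi(B_\pi X),
\]
where $\zeta_\pi(B_\pi X)$ is centered and takes values in an interval of length $2$. Apply \eqref{eq:BL} with $U_\pi=\exp(t\zeta_\pi/d_r)$. The product on the left is $e^{t\Delta_H^r}$. By Hoeffding's lemma, each expectation on the right is at most $e^{t^2/(2d_r^2)}$, and $\sum_\pi c_\pi=d_r$. Hence
\begin{equation}\label{eq:subg}
\E\, e^{t\Delta_H^r}\le e^{t^2/(2d_r)}\quad\text{for all }t\in\R,\qquad\text{and in particular}\quad\|\Delta_H^r\|^2\le1/d_r .
\end{equation}

\medskip\noindent\textbf{Step 3: infinite $s$, squared distances.}
For a class $\mathcal U$, let $\Rad_m(\mathcal U)=\E\sup_{u\in\mathcal U}|m^{-1}\sum_j\varepsilon_ju(\w_j)|$, with independent random signs $\varepsilon_j$. By \eqref{eq:subg}, the count of Step 1 and the maximal inequality for sub-Gaussian variables,
\[
\Rad_m(\{\Delta_H^r\}_H)\le\sqrt{\frac{2\log(2\cdot8^{d_r})}{m\,d_r}}\le\frac C{\sqrt m}.
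\]

For the first term of \eqref{eq:decomp}, consider the points $y_e=(h_{e/d}(\w_j))_{j\le m}\in[-1,1]^m$. Let $T=\sum_e\|y_{e+1}-y_e\|_1$, so that $\E T=m\V$. Cutting the path $y_0,\dots,y_d$ according to its length shows that, for every $\alpha>0$,
\begin{equation}\label{eq:net}
\{y_e\}\text{ has an $\alpha$-net in $\ell_1$ of size at most }1+T/\alpha .
\end{equation}
Since $\|y-y'\|_2^2\le2\|y-y'\|_1$ on $[-1,1]^m$, the $\epsilon$-covering number for $\|\cdot\|_m$ is at most $1+2T/(m\epsilon^2)$. Dudley's integral bounds the conditional Rademacher average by $C\sqrt{\log(2+T/m)/m}$. Taking convex hulls does not change $\Rad_m$, so Jensen's inequality and \eqref{eq:decomp} give
\begin{equation}\label{eq:rad}
\Rad_m(\Phi)\le C\sqrt{\log(2+\V)/m}.
\end{equation}

By contraction and the identity $4uu'=(u+u')^2-(u-u')^2$, classes bounded by an absolute constant satisfy
\begin{equation}\label{eq:prod}
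\Rad_m(\{uu':u\in\mathcal U,\ u'\in\mathcal U'\})\le C\big(\Rad_m(\mathcal U)+\Rad_m(\mathcal U')\big).
\end{equation}
By symmetrization, $\sup_{u\in\D}\big|\|u\|_m^2-\|u\|^2\big|$ thus has expectation at most $C\sqrt{\log(2+\V)/m}$. Changing one $\w_j$ changes this supremum by at most $4/m$. McDiarmid's inequality yields \eqref{eq:sq}.

\medskip\noindent\textbf{Step 4: infinite $s$, distances.}
We first bound the covering numbers of $\D$ for the norm $\max_j|u(\w_j)|$. We use two standard bounds on the logarithm of the $\epsilon$-covering number in $\ell_\infty^m$:
\begin{itemize}
\item for the convex hull of $n$ points of $[-B,B]^m$, it is at most $CB^2\epsilon^{-2}\log(2m)\log n$ (Maurey's empirical method, see \cite{RV});
\item for a Euclidean ball of radius $M$, it is at most $CM^2\epsilon^{-2}\log(2m)$ (dual Sudakov inequality \cite{LT}).
\end{itemize}

Let $\kappa_r^2=8\log(2m)/d_r$. Split $\Delta_H^r$ into its \emph{small part} $\Delta_H^r1\{|\Delta_H^r|\le\kappa_r\}$ and its \emph{large part} $\Gamma_H^r=\Delta_H^r1\{|\Delta_H^r|>\kappa_r\}$. The bound \eqref{eq:subg} implies $\E\exp(d_r(\Delta_H^r)^2/4)\le\sqrt2$. Therefore
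\[
\E\exp\big(d_r(\Gamma_H^r)^2/8\big)\le1+\sqrt2\,e^{-d_r\kappa_r^2/8}\le1+1/m .
\]
Let $M_r^2=\max_H\sum_j\Gamma_H^r(\w_j)^2$. By independence and Step 1, $\E\exp(d_rM_r^2/8)\le 8^{d_r}(1+1/m)^m$. Jensen's inequality gives $\E M_r^2\le C$.

On the sample, $\Phi$ is contained in the sum of five sets: the convex hull of the $y_e$, the two convex hulls of the small parts, and the two Euclidean balls of radii $M_1,M_2$. For the first set, use \eqref{eq:net} with $\alpha=m^{-1/2}/40$ and then Maurey's bound. For the small parts, use Maurey's bound and $\kappa_r^2\log(8^{d_r})\le C\log(2m)$. It follows that, for $\epsilon\ge m^{-1/2}$, every subset of $\D$ has an $\epsilon$-net of size at most $\exp(A^2/\epsilon^2)$, where
\[
A^2=C\log(2m)\big[\log(2+\sqrt m\,T)+\log(2m)+M_1^2+M_2^2\big],\qquad
\E A^2\le C\log^2(2m)\log(2+\V).
\]

Set $\eta=\log^2(2m)\sqrt{\ell/m}$. For $t\ge\eta$, let
\[
\D_t=\{u\in\D:\|u\|\le t\},\qquad Z_t=\sup_{u\in\D_t}\big|\|u\|_m^2-\|u\|^2\big|,\qquad \hat t=\sup_{u\in\D_t}\|u\|_m\le\sqrt{t^2+Z_t}.
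\]
For $u,u'\in\D_t$ we have $\|u^2-u'^2\|_m\le2\hat t\max_j|u(\w_j)-u'(\w_j)|$, and $0\in\D_t$. Symmetrization, Dudley's integral stopped at $\epsilon=m^{-1/2}$, and the Cauchy--Schwarz inequality give
\[
\E Z_t\le\frac C{\sqrt m}\,\E\left[\hat t\left(1+\int_{m^{-1/2}}^4\frac A\epsilon\,d\epsilon\right)\right]\le C\eta\sqrt{t^2+\E Z_t}.
\]
Hence $\E Z_t\le C\eta t$.

For $u\in\D_t$, the function $u^2$ takes values in $[0,4]$ and has variance at most $4t^2$. Talagrand's inequality \cite[Theorem 12.5]{BLM} then gives, for $x\ge1$ and with probability at least $1-e^{-x}$,
\[
Z_t\le2\E Z_t+C\big(t\sqrt{x/m}+x/m\big).
\]
Apply this to $t=2^i\eta$ for $0\le i\le I$, where $I$ is the least nonnegative integer with $2^I\eta\ge2$. We have $I+1\le C\log(2m)$, so $x=\log(3(I+1)/\delta)$ satisfies $x\le Cm\eta^2$. With probability at least $1-\delta/3$, we get $Z_t\le C\eta t$ for all these $t$.

Given $u\in\D$, choose the least such $t$ with $t\ge\|u\|$. If $t=\eta$, both $\|u\|$ and $\|u\|_m$ are at most $C\eta$. Otherwise $t\le2\|u\|$, and $\big|\|u\|_m-\|u\|\big|\le Z_t/\|u\|\le C\eta$. This proves \eqref{eq:unsq}.

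\medskip\noindent\textbf{Step 5: uniform control of the sampling variance.}
For $u\in\D$, define the witness function and its empirical version by
\[
\chi_u(F)=\E_\w[u(\w)\xi_\w(F)],\qquad\hat\chi_u(F)=\frac1m\sum_ju(\w_j)\xi_{\w_j}(F).
\]
We show that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:varunif}
\sup_{u\in\D,\ P\text{ exchangeable}}\big|\Var_P\hat\chi_u-\Var_P\chi_u\big|\le C\sqrt{\ell/m}.
\end{equation}
We may assume $m\ge2$. Let $K_{u,P}(\w,\w')=u(\w)u(\w')\Cov_P(\xi_\w,\xi_{\w'})$, which is bounded by $4$. With $\w'$ an independent copy of $\w$,
\[
\Var_P\hat\chi_u=\frac1{m^2}\sum_{i,j}K_{u,P}(\w_i,\w_j),\qquad\Var_P\chi_u=\E K_{u,P}(\w,\w').
\]

The product $\xi_\w\xi_{\w'}$ is a projection feature with $2q$ projections. Its function \eqref{eq:profile} is $h_p(\w)h_p(\w')$, so its parameter is at most $2\V$. Hence \eqref{eq:rad} applies to the class of functions $(\w,\w')\mapsto\E_P[\xi_\w\xi_{\w'}]$. Together with \eqref{eq:prod}, this gives $\Rad_n(\{K_{u,P}\})\le C\sqrt{\log(2+\V)/n}$ for $n$ independent pairs $(\w,\w')$.

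The double sum differs by at most $8/m$ from the average over $i\ne j$. That average is itself the mean, over all orderings of the sample, of averages over $n=\lfloor m/2\rfloor$ disjoint pairs \cite[Section 5]{Hoeffding}. By convexity and symmetrization, the supremum in \eqref{eq:varunif} has expectation at most $8/m+2\Rad_n(\{K_{u,P}\})$. Changing one $\w_j$ changes it by at most $16/m$, and McDiarmid's inequality gives \eqref{eq:varunif}.

\medskip\noindent\textbf{Step 6: variance of the witness function.}
Let $P=S_k(\G)$, $Q=S_k(\G')$ and $u=\phi_P-\phi_Q$. We show that
\begin{equation}\label{eq:varpop}
\Var_P\chi_u\le CD^2\tau,
\end{equation}
and the same proof applies to $Q$. For $\tau=1$, this follows from $|\chi_u|\le\|u\|=D$.

Now consider the uniform sampler. If $\theta\in\{0,1\}$, then $P$ is a point mass, so assume $0<\theta<1$. The function $u$ and the law of $\w$ are invariant under $\W\mapsto\W\pi$. Thus $\chi_u(\pi F)=\chi_u(F)$, and so $\chi_u(F)=\E_\w[u\,\phi_F]$. Write $p=e(F)/d$. The three functions $h_p-h_\theta$, $\Delta_F^1$ and $\Delta_F^2$ are orthogonal, so \eqref{eq:decomp} and \eqref{eq:subg} give
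\begin{equation}\label{eq:varsplit}
\Var_P\chi_u\le D^2\,\E_P\|\phi_F-h_\theta\|^2\le D^2\Big(\E_P\|h_p-h_\theta\|^2+\frac4k\Big).
\end{equation}

Next we prove that, for all $p\in[0,1]$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:cont}
\|h_p-h_\theta\|^2\le q\,\frac{(p-\theta)^2}{\rho_\theta^2}\,\min\Big\{2\lambda^2d,\ \frac{16}{\rho_\theta^2}\Big\}.
\end{equation}
We have $|\rho_p^2-\rho_\theta^2|\le|p-\theta|$, and therefore $|\rho_p-\rho_\theta|\le|p-\theta|/\rho_\theta$. The first bound follows from $\|h_p-h_\theta\|^2\le\lambda^2dq\,[(p-\theta)^2+(\rho_p-\rho_\theta)^2]$. The second is trivial if $|p-\theta|>\rho_\theta^2/2$. Otherwise $t=\rho_p^2/\rho_\theta^2$ is at least $1/2$, so that $t-1-\log t\le(t-1)^2$. Pinsker's inequality for the laws $\mathcal N(p\g,\rho_p^2I_q)$ and $\mathcal N(\theta\g,\rho_\theta^2I_q)$ gives
\[
(h_p-h_\theta)^2\le q(t-1-\log t)+(p-\theta)^2\|\g\|_2^2/\rho_\theta^2 .
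\]
The right-hand side has expectation at most $2q(p-\theta)^2/\rho_\theta^4$, which proves \eqref{eq:cont}.

It remains to bound the variance of $p$, whose mean is $\theta$. Order the $v$ nodes of $\G$ at random. Let $c_0=\rho_\theta^2$, $c_1$ and $c_2$ be the covariances of the edge indicators of two equal, adjacent and disjoint pairs of positions. Then $|c_1|\le c_0$ and
\begin{equation}\label{eq:vare}
\Var_Pe(F)=d\Big(c_0+2(k-2)c_1+\tbinom{k-2}2c_2\Big).
\end{equation}
The same expression with $v$ in place of $k$ is zero, because the total number of edges is constant. Hence
\[
c_2\le\frac{(2v-3)c_0}{\binom{v-2}2}\le\frac{(2k-3)c_0}{\binom{k-2}2},\qquad\text{and}\qquad
\E_P(p-\theta)^2\le\frac{2(2k-3)c_0}{d}\le\frac{8\rho_\theta^2}k .
\]
Inserting this and \eqref{eq:cont} into \eqref{eq:varsplit} proves \eqref{eq:varpop}.

\medskip\noindent\textbf{Step 7: finite $s$.}
Fix features for which \eqref{eq:sq}, \eqref{eq:unsq} and \eqref{eq:varunif} hold. With $\mathbf z=(\hat\f_\G-\f_P)-(\hat\f_{\G'}-\f_Q)$,
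\[
\|\hat\f_\G-\hat\f_{\G'}\|_2^2=\|\f_P-\f_Q\|_2^2+2\langle\f_P-\f_Q,\mathbf z\rangle+\|\mathbf z\|_2^2 .
\]
The first term is handled by \eqref{eq:sq}. For the last one we use, as in \cite{GKT}, the vector Hoeffding inequality \cite[Lemma 4]{RR08}. It states that an average of $s$ i.i.d.\ vectors in the unit ball of a Hilbert space is within $(1+\sqrt{2x})/\sqrt s$ of its mean with probability at least $1-e^{-x}$. Thus $\|\mathbf z\|_2^2\le CL/s$ with probability at least $1-\delta'/2$.

For the middle term, note that $\langle\f_P-\f_Q,\varphi(F)\rangle=\hat\chi_u(F)\in[-2,2]$. By \eqref{eq:varunif} and \eqref{eq:varpop}, its variance under $P$ or $Q$ is at most $C(D^2\tau+\sqrt{\ell/m})$. Bernstein's inequality, applied to each of the two samples, gives with probability at least $1-\delta'/2$
\[
|\langle\f_P-\f_Q,\mathbf z\rangle|\le C\left(\sqrt{\frac{(D^2\tau+\sqrt{\ell/m})L}s}+\frac Ls\right)\le C\left(D\sqrt{\frac{\tau L}s}+\sqrt{\frac\ell m}+\frac Ls\right).
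\]
The last inequality uses $2\sqrt{xy}\le x+y$. This proves \eqref{eq:new}. \qed

\section{Proofs of Propositions \ref{prop:V} and \ref{prop:opu}}\label{app:maps}
\begin{proof}[Proof of Proposition \ref{prop:V}]
The parameter $\V$ is at most the expected total variation of $p\mapsto h_p$ on $[0,1]$. We condition on $\sigma$ and on the phase or bias.

For Gaussian maps, $h_p=e^{-\nu^2\rho_p^2/2}\cos(\nu p\,\g+\beta)$ with $\nu=\sigma\sqrt d$. The first factor has total variation at most $2$. Since $\nu e^{-\nu^2\rho_p^2/2}\le e^{-1/2}/\rho_p$ and $\int_0^1dp/\rho_p<3.2$, the total variation of $h_p$ is at most $2+2|\g|$. Its expectation is at most $4$.

For optical maps, write $p=(1-\cos\alpha)/2$ and $\rho_p=(\sin\alpha)/2$, with $\alpha$ running over a half circle. For fixed $\g$ and $Z$, the intensity $|\sigma\sqrt d(p\g+\rho_pZ)+b|^2$ is a trigonometric polynomial of degree at most $2$ in $\alpha$. The circle therefore splits into at most four arcs on which it is monotone. After composition with $R$, the total variation is at most $8$. Averaging over $Z$ does not increase it.

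In general, $\V\le2d$ is immediate. Applying \eqref{eq:cont} with $\theta=e/d$ for $1\le e\le d-1$ gives
\[
\V\le2+4\sqrt q\sum_{e=1}^{d-1}\frac d{e(d-e)}\le C\sqrt q\log k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opu}]
The feature is quadratic in $\av_F$, so $\phi_P$ is an affine function of $\E_P\av_F$ and $\E_P\av_F\av_F^T$. For exchangeable $P$, these are linear in three numbers: the probabilities that $F$ contains a given edge, two given adjacent edges, and two given disjoint edges. Under uniform sampling, the three numbers are determined by the numbers of nodes, of edges and of adjacent pairs of edges of $\G$. This proves the claim on regular graphs.

It also shows that all differences $\phi_P-\phi_Q$ lie in one space of dimension at most $3$, consisting of polynomials of degree at most $2$ in Gaussian variables. Let $(u_i)$ be an orthonormal basis of this space. By Gaussian hypercontractivity, $(\E|u_i|^n)^{1/n}\le n$ for $n\ge2$. The centered variables $Y=u_iu_{i'}-\E u_iu_{i'}$ thus satisfy $(\E|Y|^n)^{1/n}\le Cn^2$, and so $\E\exp(c|Y|^{1/2})\le2$. By \cite[Theorem 3.1]{KC}, an average of $m$ independent copies of such a variable exceeds $C(\sqrt{x/m}+x^2/m)$ in absolute value with probability at most $2e^{-x}$. A union bound over the at most nine entries of the empirical Gram matrix of $(u_i)$ bounds its distance to the identity in operator norm, which is the stated inequality.
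\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
For the upper bound, use Theorem~\ref{thm:main} with $\V\le4$, $\tau\le2/k$ and $\delta'=\delta$, and integrate the tail. Let $\mathcal E$ denote the supremum in the statement. We bound it below by each of the three terms.

\medskip\noindent\textbf{Step 1: the term $m^{-1/2}$.}
Let $\G$ be complete and $\G'$ empty. Then $\|\hat\f_\G-\hat\f_{\G'}\|_2^2$ is an average of $m$ independent copies of $(\cos(\g+\beta)-\cos\beta)^2$. This variable has mean $D^2$ and a positive variance that does not depend on $k$. Hence $\mathcal E\ge c/\sqrt m$.

\medskip\noindent\textbf{Step 2: the term $s^{-1}$.}
Let $\G'$ be empty. Let $\G$ be the complete graph on an even number $v$ of nodes, with all edges inside one half of the nodes removed. As $v\to\infty$, $S_k(\G)$ converges to the law $P$ of the complement of a clique on a uniformly random subset $S\subset\{1,\dots,k\}$. The mean squared error is continuous in the graphlet distribution, so we may work with $P$.

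Let $u=\phi_P-\phi_\emptyset$ and $\bar X(\w)=s^{-1}\sum_i\xi_\w(F_i)-\phi_P(\w)$. Averaging the error over the features gives
\[
Y=\|u+\bar X\|^2-\|u\|^2=2\E_\w[u\bar X]+\|\bar X\|^2,
\]
and $\mathcal E^2\ge\E Y^2$ by Jensen's inequality. The kernel is $K(F,F')=\frac12\exp(-\|\av_F-\av_{F'}\|_2^2/(2d))$. Under $P$ each edge is present with probability $3/4$, so two independent graphlets differ in $3d/8$ edges on average. Since $1-e^{-t/2}\ge t/3$ on $[0,1]$,
\[
\mathcal E\ge\E Y=\frac{1/2-\E K(F,F')}s\ge\frac1{16s}.
\]

\medskip\noindent\textbf{Step 3: the term $(ks)^{-1/2}$.}
Keep the same pair. The vector Hoeffding inequality gives $\E\|\bar X\|^4\le C/s^2$. By the triangle inequality, $\mathcal E\ge2\sqrt{\Var_P\chi_u/s}-C/s$. With Step 2, this yields $\mathcal E\ge c\sqrt{\Var_P\chi_u/s}$.

Here $\chi_u(F)=\E_{F'\sim P}K(F,F')-K(F,\emptyset)$. Add one edge to $F$, and let $t=1/(2d)$. The term $-K(F,\emptyset)$ increases. The value $K(F,F')$ is multiplied by $e^t$ if $F'$ contains this edge, and by $e^{-t}$ otherwise. Since $\frac12e^{-1/2}\le K\le\frac12$ and $e^t-1\ge1-e^{-t}$, the function $\chi_u$ increases by at least
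\[
\tfrac12(1-e^{-t})\big(\tfrac34e^{-1/2}-\tfrac14\big)\ge c/d .
\]
Any two graphlets in the support of $P$ are nested after relabeling, and $\chi_u$ is invariant under relabeling. Therefore $|\chi_u(F)-\chi_u(F')|\ge c|e(F)-e(F')|/d$ on this support, and $\Var_P\chi_u\ge c\Var_Pe(F)/d^2$. Formula \eqref{eq:vare} holds for $P$ with $c_0=3/16$, $c_1=1/16$ and $c_2=0$. Hence $\Var_P\chi_u\ge c/k$, and $\mathcal E\ge c/\sqrt{ks}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Suppose that a family contains $N$ distributions with pairwise $\MMD^2\ge1/10$. An accurate draw maps them to points of the unit ball of $\R^m$ at mutual distance at least $1/\sqrt{20}$. Comparing volumes gives $N\le10^m$. It remains to find such a family in each case.

(a) By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. A greedy choice thus gives $N\ge e^{d/8}$ graphlets at mutual Hamming distance at least $d/4$. Their point masses have pairwise $\MMD^2\ge1-e^{-1/8}>1/10$.

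(b) Let $\w$ assign an independent random sign to each isomorphism class, and let $\xi_\w(F)$ be the sign of the class of $F$. Non-isomorphic graphs on $k$ nodes then have $\MMD^2=2$. Their number is at least $\max\{2,2^d/k!\}\ge e^{ck^2}$.

(c) Let $b=(b_0,\dots,b_n)$ be independent random signs. Let $\psi(y,b)=b_i$, where $i$ is the element of $\{0,\dots,n\}$ nearest to $\|y\|_2^2/q$. As $q\to\infty$, $\|\W\av_F\|_2^2/q$ tends to $e(F)$ in probability, so $\|\xi_\w(F)-b_{\min\{e(F),n\}}\|\to0$ for every $F$. Consequently $\V\to n$, and $n+1$ graphs on $k$ nodes with $0,1,\dots,n$ edges have pairwise $\MMD^2\to2$. Any large enough $q$ gives the claim.
\end{proof}

\end{document}
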